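# An exactly Bayes-optimal criterion for feature learning of two-layer linear networks with arbitrary design

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer linear network can beat ridge regression in multi-output problems by learning features from all outputs at once. We study the regime where the sample size, the width and the number of outputs are all large and comparable, so that the features can never be estimated consistently. We give an explicit training criterion whose minimizer attains the exact Bayes risk for a Gaussian teacher network of width $k$, up to a factor $1+O(k^{-1/2})$. The design matrix may have any bounded spectrum. The only condition on the width is that it is at least the effective dimension of the design, or at least five times the number of outputs. Although the criterion is in general non-convex, projected gradient descent reaches this accuracy in $O(\log k)$ steps. In the same regime, ridge regression and the degrees-of-freedom criterion both miss the Bayes risk by a constant.

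## 1 Introduction

Neural networks differ from linear and kernel methods in that they learn their own features. The simplest model of this ability is a two-layer linear network with many outputs. The outputs share a first layer, so each of them carries information about the directions that matter for the others. Suzuki and Suzuki (2024) proposed to select this layer by a criterion of Mallows' type, with a penalty on the degrees of freedom. Their benchmark is an oracle that knows the covariance of the signals, and their comparison is up to constant factors.

When the number of outputs is comparable to the dimension, this leaves the central issue open. The signal covariance cannot be estimated consistently, and the whole benefit of feature learning may be a constant factor. The relevant benchmark is then the Bayes risk of a learner who must infer the features too. For an isotropic design, symmetry reduces the optimal estimator to shrinkage of singular values. For a general design, the optimal estimator must also rotate singular vectors, and the spherical integrals used in the isotropic case do not describe the posterior. We therefore ask:

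*Is there an explicit, efficiently solvable regularization of a two-layer linear network that attains the exact Bayes risk, whatever the design?*

### 1.1 Contributions

We answer this question for a Gaussian teacher whose hidden layer is not a bottleneck.

- We propose a criterion with one log-determinant penalty for each layer. If the width is at least the rank of the design, it has exactly one stationary point for every data set (Theorem 1).
- For every width, the posterior second moments of the weights are an approximate stationary point of the criterion, on average over the noise level (Theorem 2).
- Under the width condition, the minimizer attains the Bayes risk with leading constant one, and projected gradient descent does so in logarithmically many steps (Theorem 3). This is the main result.
- Linear estimators and the degrees-of-freedom criterion are suboptimal by a constant, and neither of our two penalties can be removed (Propositions 1–3).

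### 1.2 Related work

**Bayesian linear networks.** Li and Sompolinsky (2021) derived *kernel renormalization* for proportional width and sample size with a fixed number of outputs. Hanin and Zlokapa (2023) solved the noiseless single-output case. Bassetti et al. (2025) gave exact integral representations for several outputs. In a different limit, Yang et al. (2023) let the width and the number of outputs grow at fixed sample size. They obtained the *deep kernel machine* objective and proved uniqueness of its optimum for linear models. Our criterion contains both objectives as special cases and remains exact when all three sizes grow together.

**Extensive-rank matrix estimation.** When $X^\top X$ is a multiple of the identity, our problem is rotationally invariant matrix denoising. Its optimal estimator was derived by Bun et al. (2016) and Troiani et al. (2022); see also Semerjian (2024). Chakraborty and Xue (2026) apply rotationally invariant shrinkage to multi-response regression. Zhang and Mondelli (2024) treat anisotropic noise at rank one. Maillard et al. (2022) sought mean-field equations of the type of Thouless et al. (1977) at extensive rank and computed the first terms of an expansion. Log-determinant penalties also arise in approximate Bayesian methods for low-rank estimation (Nakajima and Sugiyama, 2011; Xin and Wipf, 2015). None of these works identifies the Bayes estimator at extensive rank with an anisotropic design.

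**Techniques.** Controlling posterior covariances by averaging over the noise level is a standard device (Eldan, 2020; Barbier, 2021). The row and column divergences in Appendix B are matrix versions of operators from free probability (Voiculescu, 1998; Dabrowski, 2010). We combine them with the classical Bochner identity.

## 2 Problem settings and notations

**Multi-output linear regression.** Fix a design $X\in\mathbb R^{n\times d}$ of rank $r\ge1$. We observe $m$ outputs,
$$Y=XB_*+\sigma\varepsilon,\qquad B_*=\tfrac1kW_*^\top A_*,$$
where $W_*\in\mathbb R^{k\times d}$, $A_*\in\mathbb R^{k\times m}$ and $\varepsilon\in\mathbb R^{n\times m}$ have independent standard normal entries. The width $k$ and the noise level $\sigma$ are known. Given $W_*$, the columns of $B_*$ are independent Gaussian vectors with unknown covariance $\Sigma_\beta=W_*^\top W_*/k^2$.

For a test covariance $\Sigma_x$, the predictive risk is
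$$\mathcal R(\hat B)=\tfrac1m\,\mathbb E\|\Sigma_x^{1/2}(\hat B-B_*)\|_F^2 .$$
Its infimum over all estimators, $\mathcal R_{\rm Bayes}$, is attained by $\bar B=\mathbb E[B_*\mid Y]$, and
$$\mathcal R(\hat B)-\mathcal R_{\rm Bayes}=\tfrac1m\,\mathbb E\|\Sigma_x^{1/2}(\hat B-\bar B)\|_F^2. \tag{2.1}$$

**Reduction to the row space.** Rotate the inputs so that $X^\top X$ is diagonal and the last $d-r$ columns of $X$ vanish. The last $d-r$ rows of $\bar B$ are then zero, and our estimators also set them to zero. We delete these coordinates and put
$$G=\frac{X^\top X}{k\sigma^2}=\operatorname{diag}(g_1,\dots,g_r),\qquad \Gamma=G^{-1}=\operatorname{diag}(\gamma_1,\dots,\gamma_r).$$
The least squares estimator is a sufficient statistic. It equals $U=B_*+k^{-1/2}\Gamma^{1/2}Z$ for a standard Gaussian matrix $Z\in\mathbb R^{r\times m}$.

**Assumption 1.** *For some $\Lambda\ge1$, we have $r\le\Lambda k$, $m\le\Lambda k$ and $\|G\|\le\Lambda$.*

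There is no condition on $d$, on the small eigenvalues of $G$, or on how $X$ was generated.

**Two-layer linear neural network.** We describe a network $x\mapsto\frac1kA^\top Wx$ by the second moments of its weights. With $V=(W\;\;A)^\top\in\mathbb R^{(r+m)\times k}$, let
$$M=\frac1kVV^\top=\begin{pmatrix}S&B\\B^\top&K\end{pmatrix}.$$
Here $S$ is the feature matrix of the first layer, $K$ is that of the second, and $B$ is the predictor. We name the blocks of every symmetric matrix of this size in the same way. We write $M_*$ for the teacher and $\bar M=\mathbb E[M_*\mid Y]$.

**Notations.** $\|\cdot\|$ is the operator norm, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and $\|B\|_G=\|G^{1/2}B\|_F$. For symmetric $N$, its negative part is $N_-\succeq0$. The degrees of freedom of the first layer are $\operatorname{df}(S)=\operatorname{Tr}[S(\Gamma+S)^{-1}]$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\Lambda$.

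## 3 Main results

### 3.1 Selecting the two layers

For $M\succ0$, we propose the criterion
$$\boxed{\;\mathcal F(M)=\frac{\|Y-XB\|_F^2}{k\sigma^2}+\operatorname{Tr}M-\log\det M+\frac mk\log\det(I+GS)+\frac1k\sum_{i=1}^r\log\det(I+g_iK)\;}\tag{3.1}$$
The first three terms are the training loss, weight decay and an entropy term. The last two penalize the complexity of the two layers. They are integrated degrees of freedom; for example, $\log\det(I+GS)=\int_0^1\operatorname{df}(uS)\,du/u$.

Define
$$\xi=G(U-B),\qquad Q_1=\frac mk(\Gamma+S)^{-1},\qquad Q_2=\frac1k\sum_{i=1}^r(\gamma_iI+K)^{-1}.$$
Then
$$\nabla\mathcal F(M)=\begin{pmatrix}I+Q_1&-\xi\\-\xi^\top&I+Q_2\end{pmatrix}-M^{-1}.\tag{3.2}$$
At a stationary point, $B(I+Q_2)=S\xi$. So along each eigenvector of $K$, the predictor is a ridge regression on the learned features $S^{1/2}x$, with its own learned ridge parameter.

The two penalties are concave, and $\mathcal F$ is non-convex whenever $m>k$. Nevertheless, it has no spurious stationary points when the network is wide enough.

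**Theorem 1.** *If $k\ge r$, then for every $X$, $Y$ and $\sigma$, the criterion $\mathcal F$ has exactly one stationary point, which is its global minimizer.*

### 3.2 Evaluation of the criterion at the posterior

The next theorem links the criterion to the posterior. Let $\mathcal F_v$ and $\bar M_v$ be the criterion and the posterior mean in the model with noise variance $v\sigma^2$.

**Theorem 2.** *Under Assumption 1,*
$$\int_{1/2}^1\mathbb E\|\nabla\mathcal F_v(\bar M_v)\|_F^2\,dv\le C.$$

Each of the two matrices in (3.2) has squared Frobenius norm of order $r+m$, so they cancel almost exactly. Theorem 2 alone does not identify the posterior, because a non-convex function may have many approximate stationary points.

### 3.3 Bayes risk optimality

**Assumption 2.** *Either (a) $k\ge\operatorname{df}(7\Lambda I)$, or (b) $k\ge5m$.*

Condition (a) always holds if $k\ge\min(n,d)$. In particular, it covers the square first layer $k=d$ used by Suzuki and Suzuki (2024). Condition (b) allows both $n$ and $d$ to exceed the width.

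Let
$$\mathcal M=\{M:\ (33\Lambda^3)^{-1}I\preceq M\preceq7\Lambda I\},$$
with the additional constraint $K\succeq I/4$ when (b) is used. Let $\Pi_{\mathcal M}$ be the Frobenius projection onto this convex set.

**Theorem 3.** *Under Assumptions 1 and 2, there are $\eta,C>0$ depending only on $\Lambda$ with the following property. Let $\hat M$ be any one of:*

1. *a measurable choice of first-order stationary point of $\mathcal F$ on $\mathcal M$, for example a minimizer;*
2. *the result of at least $C\log(2k)$ steps of $M\leftarrow\Pi_{\mathcal M}(M-\eta\nabla\mathcal F(M))$, started at $I$;*
3. *the unconstrained minimizer of $\mathcal F$, if $k\ge r$.*

*Then $\mathbb E\|\hat M-\bar M\|_F^2\le C\sqrt k$. Consequently, for every test covariance $\Sigma_x$,*
$$\mathcal R(\hat B)\le\mathcal R_{\rm Bayes}+C\|\Sigma_x\|\frac{\sqrt k}{m}.$$

For $m$ of order $k$, the excess risk is $O(k^{-1/2})$. The estimator does not use $\Sigma_x$. It also recovers the posterior feature matrices $\bar S$ and $\bar K$.

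Under (a), the projection only clips eigenvalues, so each step costs $O(k^3)$ operations. Under (b), the projection is a semidefinite program.

At the optimum, the degrees of freedom have an exact meaning.

**Corollary 1.** *In the setting of Theorem 3, suppose $m\ge k/\Lambda$ and $\Sigma_x=X^\top X/n$. Then*
$$\mathcal R_{\rm Bayes}=\frac{\sigma^2}{n}\Big(\mathbb E\operatorname{df}(\hat S)+O(k^{3/4})\Big).$$

## 4 Comparison with ridge regression and earlier criteria

We make the comparison in the proportional regime.

**Assumption 3.** *We have $m\ge k/\Lambda$, at least $k/\Lambda$ of the $g_i$ are at least $1/\Lambda$, and $X^\top X/(\Lambda k\sigma^2)\preceq\Sigma_x\preceq\Lambda I$. Moreover, $k$ is sufficiently large in terms of $\Lambda$.*

Under Assumptions 1 and 3, $\mathcal R_{\rm Bayes}\ge c$ by (D.1). Adding Assumption 2, Theorem 3 therefore gives
$$\mathcal R(\hat B)\le(1+Ck^{-1/2})\,\mathcal R_{\rm Bayes}.$$

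### 4.1 When the first layer is not learned

**Proposition 1.** *Under Assumptions 1 and 3, every estimator that is linear in $Y$ has risk at least $\mathcal R_{\rm Bayes}+c$.*

This includes ridge regression with any ridge parameter and any first layer chosen from $X$ alone.

### 4.2 When the penalty is the degrees of freedom

Let $H_W=XW^\top WX^\top(XW^\top WX^\top+n\lambda I)^{-1}$ be the hat matrix of ridge regression with first layer $W$. The criterion of Suzuki and Suzuki (2024), with penalty level $\sigma'^2>0$, can be written as
$$\frac1{nm}\operatorname{Tr}\big[Y^\top(I-H_W)Y\big]+\frac{\sigma'^2}{n}\operatorname{Tr}H_W .$$
This is affine in $H_W$. As $W$ ranges over $\mathbb R^{d\times d}$, the hat matrices are dense in $\{H:0\preceq H\preceq\Pi_X\}$, where $\Pi_X$ projects onto the column space of $X$.

Hence, almost surely, along every minimizing sequence $H_W$ tends to the spectral projector of $\Pi_XYY^\top\Pi_X/m$ for the eigenvalues above $\sigma'^2$. The limiting fit is the rank selection estimator of Bunea et al. (2011). Its residual is orthogonal to its fitted values, so the following result applies.

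**Proposition 2.** *Under Assumptions 1 and 3, every estimator satisfying $\langle Y-X\hat B,X\hat B\rangle=0$ has risk at least $\mathcal R_{\rm Bayes}+c$.*

### 4.3 When one of the two penalties is removed

Delete the last term of (3.1) and minimize over $B$ and $K$. Up to a constant, what remains is
$$\operatorname{Tr}[U^\top(\Gamma+S)^{-1}U]+\tfrac mk\log\det(\Gamma+S)+\operatorname{Tr}S-\log\det S,$$
which is the linear deep kernel machine objective.

Delete the other penalty instead and minimize over $B$ and $S$. With $u_i$ the rows of $U$, what remains is
$$\sum_i\Big[u_i^\top(\gamma_iI+K)^{-1}u_i+\tfrac1k\log\det(\gamma_iI+K)\Big]+\operatorname{Tr}K-\log\det K,$$
which is the kernel renormalization objective. Neither truncated criterion gives the posterior second moments in our regime.

**Proposition 3.** *Under Assumptions 1–3, let $M^\dagger$ be a measurable choice of stationary point of (3.1) with one of its last two terms deleted. Then $\mathbb E\|M^\dagger-\bar M\|_F^2\ge ck$.*

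## 5 Conclusion and future work

We have given an explicit criterion for a two-layer linear network that attains the exact Bayes risk on an arbitrary bounded design, and shown that gradient descent solves it.

The result has two limitations. First, it assumes a Gaussian teacher of known width. Second, it does not cover bottleneck networks that violate Assumption 2. For those, Theorem 2 still shows that the posterior is an approximate stationary point. We have not proved that this point is the global minimizer, or that it can be found efficiently.

## A Proof of Theorem 1

*Proof.* The function $\operatorname{Tr}M-\log\det M$ has compact sublevel sets in the positive definite cone, and the other terms of $\mathcal F$ are nonnegative. So a global minimizer $M'$ exists, and it is stationary.

Let $M$ be any stationary point, and choose $b\ge1$ with $M,M'\preceq bI$. Since $\operatorname{df}(bI)\le r\le k$, Lemma 1(a) below gives $0\ge\mu\|M-M'\|_F^2$. Hence $M=M'$. $\square$

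To state the lemma, define for $t\ge0$
$$N_t(M)=\begin{pmatrix}I+tG+Q_1&-\xi\\-\xi^\top&I+\frac1k\sum_i(1+tg_i)^{-1}(\gamma_iI+K)^{-1}\end{pmatrix}.$$
In particular, $\nabla\mathcal F(M)=N_0(M)-M^{-1}$.

**Lemma 1 (One-point convexity).** *Let $b\ge1$, $0\prec M,M'\preceq bI$ and $R=\nabla\mathcal F(M')$. There are $\mu,C_1>0$, depending only on $b$ and an upper bound for $\|G\|$, such that the following hold.*

*(a) If $k\ge\operatorname{df}(bI)$, then*
$$\langle\nabla\mathcal F(M),M-M'\rangle\ge\mu\|M-M'\|_F^2-C_1\|R\|_F^2 .$$

*(b) If $k\ge5m$ and $K\succeq I/4$, the same inequality holds with $\|R\|_F^2$ replaced by*
$$\Delta(M')=\|R\|_F^2+\sum_{t\in\mathcal T}\operatorname{Tr}\big[N_t(M')_-^3\big],\qquad\mathcal T=\{1.1^j/4:j=0,1,\dots\}\cap(0,1.2b].$$

*Proof.* Constants in this proof have the dependence stated in the lemma. Primes denote evaluation at $M'$. Let $\zeta=M-M'$ have blocks $\zeta_S,\zeta_B,\zeta_K$, and note that $\|\zeta\|\le b$. The resolvent identity gives
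$$\langle\nabla\mathcal F(M)-R,\zeta\rangle=2\|\zeta_B\|_G^2+P-O_1-O_2,$$
where
$$P=\operatorname{Tr}[\zeta M'^{-1}\zeta M^{-1}],\qquad O_1=\operatorname{Tr}[\zeta_SQ_1'\zeta_S(\Gamma+S)^{-1}],$$
$$O_2=\tfrac1k\textstyle\sum_i\operatorname{Tr}[\zeta_K(\gamma_iI+K')^{-1}\zeta_K(\gamma_iI+K)^{-1}].$$

Fix $\rho\ge b\|G\|$ and put $\theta=1/(100(1+\rho))$. Since $P\ge b^{-2}\|\zeta\|_F^2$,
$$\langle\nabla\mathcal F(M),\zeta\rangle\ge\theta b^{-2}\|\zeta\|_F^2-\|R\|_F\|\zeta\|_F+\Psi,\tag{A.1}$$
where $\Psi=2\|\zeta_B\|_G^2+(1-\theta)P-O_1-O_2$.

To bound $\Psi$ we use two facts. First, by the block inverse formula,
$$M^{-1}\succeq\operatorname{diag}(S^{-1},0),\qquad M^{-1}\succeq\operatorname{diag}(0,K^{-1}),\tag{A.2}$$
and likewise for $M'$. Second, $\Gamma\succeq S/\rho$ and $\gamma_iI\succeq K/\rho$, so
$$O_1\le(1-\theta)\operatorname{Tr}[\zeta_SQ_1'\zeta_SS^{-1}],\qquad O_2\le(1-\theta)\operatorname{Tr}[\zeta_KQ_2'\zeta_KK^{-1}].\tag{A.3}$$

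*Part (a).* The hypothesis gives $Q_2'\preceq K'^{-1}$. By (A.2), $\Theta=M'^{-1}-\operatorname{diag}(0,Q_2')$ is positive semidefinite. By (3.2), its diagonal blocks are
$$\Theta_{11}=I+Q_1'-R_{11},\qquad\Theta_{22}=I-R_{22}.$$

Diagonalizing $S^{1/2}GS^{1/2}$ gives vectors $e_l$ and numbers $\rho_l\in(0,\rho]$ with
$$S^{-1}=\sum_le_le_l^\top,\qquad G=\sum_l\rho_le_le_l^\top,\qquad(\Gamma+S)^{-1}=\sum_l\frac{\rho_l}{1+\rho_l}e_le_l^\top .$$
Put $x_l=\zeta_Se_l$, $y_l=\zeta_B^\top e_l$ and $z_l=(x_l,y_l)$. Split $M'^{-1}=\Theta+\operatorname{diag}(0,Q_2')$ in $P$. Apply the first inequality of (A.2) to the first part, and the second inequality to the second part. By (A.3), the second part absorbs $O_2$, which leaves
$$\Psi\ge\sum_l\Big[(1-\theta)z_l^\top\Theta z_l+2\rho_l|y_l|^2-\frac{\rho_l}{1+\rho_l}x_l^\top Q_1'x_l\Big].$$

The triangle inequality for the seminorm defined by $\Theta$, followed by Cauchy–Schwarz, gives
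$$x_l^\top\Theta_{11}x_l\le\Big(\frac1{1-\theta}+\frac1{2\rho_l}\Big)\Big[(1-\theta)z_l^\top\Theta z_l+2\rho_l\,y_l^\top\Theta_{22}y_l\Big].$$
The first factor is at most $(1+\rho_l)/\rho_l$. Substituting $\Theta_{11}$ and $\Theta_{22}$ and summing over $l$, we get
$$\Psi\ge2\operatorname{Tr}[R_{22}\zeta_B^\top G\zeta_B]-\operatorname{Tr}[R_{11}\zeta_S(\Gamma+S)^{-1}\zeta_S]\ge-C\|R\|_F\|\zeta\|_F .$$
Now (A.1) and Young's inequality prove (a).

*Part (b).* Here $Q_1'\preceq S'^{-1}$, so $\Theta=M'^{-1}-\operatorname{diag}(Q_1',0)\succeq0$, and
$$\Theta+R=\begin{pmatrix}I&-\xi'\\-\xi'^\top&I+Q_2'\end{pmatrix}.$$
Let $(\kappa_l,e_l)$ be orthonormal eigenpairs of $K$. Put $x_l=\zeta_Be_l$, $y_l=\zeta_Ke_l$ and $z_l=(x_l,y_l)$. Using (A.2) and (A.3), this time to absorb $O_1$, we obtain
$$\Psi\ge\sum_l\frac{1-\theta}{\kappa_l}\Big[z_l^\top\Theta z_l+2\kappa_lx_l^\top Gx_l-\frac1k\sum_i\frac{\kappa_l\;y_l^\top(\gamma_iI+K')^{-1}y_l}{(1-\theta)(\gamma_i+\kappa_l)}\Big].\tag{A.4}$$

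Since $\kappa_l\in[1/4,b]$, we can pick $t\in\mathcal T\cap[1.05\kappa_l,1.2\kappa_l]$. From $Q_1'\preceq G/5$ and $\kappa_l\ge1/4$ we get $tG+Q_1'\preceq2\kappa_lG$. Also,
$$\frac{t/(\gamma_i+t)}{\kappa_l/(\gamma_i+\kappa_l)}=1+\frac{t-\kappa_l}{\kappa_l(1+tg_i)}\ge1+\frac1{24(1+\rho)}\ge\frac1{1-\theta}.$$
As $1-t/(\gamma_i+t)=(1+tg_i)^{-1}$, the bracket in (A.4) is at least $z_l^\top(N_t(M')-R)z_l$. Using $\sum_lz_lz_l^\top\preceq\zeta^2$ and $\kappa_l\ge1/4$, we conclude that
$$\Psi\ge-4\sum_{t\in\mathcal T}\operatorname{Tr}[N_t(M')_-\zeta^2]-4b\|R\|_F\|\zeta\|_F.$$
By Hölder's inequality, $\operatorname{Tr}[N_-\zeta^2]\le(\operatorname{Tr}N_-^3)^{1/3}(b\|\zeta\|_F^2)^{2/3}$. Now (A.1) and Young's inequality prove (b). $\square$

## B Proof of Theorem 2

We prove a stronger statement. For every $t\in[0,9\Lambda]$,
$$\int_{1/2}^1\mathbb E\Big[\|\nabla\mathcal F_v(\bar M_v)\|_F^2+\operatorname{Tr}N_{t,v}(\bar M_v)_-^3\Big]dv\le C,\tag{B.1}$$
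where $N_{t,v}$ is $N_t$ in the model with noise variance $v\sigma^2$.

Fix $v$ and absorb it into $G$, so that $\|G\|\le2\Lambda$. In this section, $\xi$, $N_t$ and $R=\nabla\mathcal F$ are evaluated at $\bar M$ and regarded as functions of $U$.

Index the rows of $M$ by the $r$ input and $m$ output coordinates. Write $\alpha\sim\beta$ if one index is an input and the other is an output. Such a pair names an entry $U_{\alpha\beta}=U_{\beta\alpha}$, and we use the same convention for other $r\times m$ matrices. Let $\partial_{\alpha\beta}$ be the derivative in this entry. For a matrix function $T$ of $U$, put $\|\partial T\|^2=\sum_{i,j}\|\partial_{ij}T\|_F^2$.

Let $p$ be the density of $U$ and let $\Xi=G(U-B_*)$. Then $\xi=\mathbb E[\Xi\mid U]$ and $\partial_{\alpha\beta}\log p=-k\xi_{\alpha\beta}$. The adjoint of $\partial_{\alpha\beta}$ in $L^2(p)$ is therefore
$$\delta_{\alpha\beta}f=k\xi_{\alpha\beta}f-\partial_{\alpha\beta}f .$$
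For a matrix function $T$, let $\delta_\beta T$ be the row vector with entries $(\delta_\beta T)_\nu=\sum_{\alpha\sim\beta}\delta_{\alpha\beta}T_{\alpha\nu}$.

Set $D_\beta=(1+tg_\beta)^{-1}$ for inputs and $D_\beta=1$ for outputs. Define the matrix $\mathcal D_tT$ row by row:
$$(\mathcal D_tT)_{\beta\cdot}=D_\beta^{-1/2}\,T_{\beta\cdot}-k^{-1}D_\beta^{1/2}\,\delta_\beta T .$$
Lemma 2 below shows that $\mathcal D_t^*\mathcal D_t$ is approximately multiplication by $N_t$.

*Proof of (B.1).* We first show that $\mathcal D_0\bar M=I$. Here $V$ denotes the teacher's weights. Its posterior density is proportional to $\exp(-\frac12\|V\|_F^2-\frac k2\|U-B_*\|_G^2)$. Integration by parts in $V_{\beta l}$ gives
$$\mathbb E\Big[\Big(V_{\beta l}-\sum_{\alpha\sim\beta}\Xi_{\alpha\beta}V_{\alpha l}\Big)V_{\nu l}\,\Big|\,U\Big]=\mathbf 1\{\beta=\nu\}.$$
Differentiating the likelihood gives $\delta_{\alpha\beta}\mathbb E[f(V)\mid U]=k\,\mathbb E[\Xi_{\alpha\beta}f(V)\mid U]$. Averaging the display over $l$ therefore gives $\mathcal D_0\bar M=I$.

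Apply Lemma 2 with $t=0$, $F=\bar M$ and $T=R\bar M^{-1}$. Divergences have mean zero, so the left side of (B.3) is $\mathbb E\operatorname{Tr}T$. Hence
$$\mathbb E\|R\|_F^2=\mathbb E\langle N_0\bar M-I,T\rangle=-\operatorname{err}_0(\bar M,R\bar M^{-1}).$$
Next apply Lemma 2 with $F=T=(N_t)_-$. The left side of (B.3) is nonnegative, so
$$\mathbb E\operatorname{Tr}(N_t)_-^3\le\operatorname{err}_t\big((N_t)_-,(N_t)_-\big).$$

We now bound the two errors. Let $\omega=1+\|\bar M\|+\|\xi\|$. By Lemma 3, $\|\bar M^{-1}\|$, $\|R\|$ and $\|N_t\|$ are at most $C\omega$. The matrix $N_t$ is a $C$-Lipschitz function of $(\bar M,U)$ in Frobenius norm, and $N\mapsto N_-$ is 1-Lipschitz. Thus
$$\|\partial(N_t)_-\|\le C(\|\partial\bar M\|+k),\qquad\|\partial R\|\le C\omega^2(\|\partial\bar M\|+k).$$
By the product rule and (B.4), both errors are at most $Ck^{-2}\,\mathbb E[\omega^3(\|\partial\bar M\|^2+k^2)]$ in absolute value. By Lemma 3(b), Lemma 3(d) and Cauchy–Schwarz, the event $\{\omega>11\Lambda\}$ contributes at most $C$ to this bound. Therefore
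$$\mathbb E\big[\|R\|_F^2+\operatorname{Tr}(N_t)_-^3\big]\le C\big(1+k^{-2}\,\mathbb E\|\partial\bar M\|^2\big).\tag{B.2}$$

Finally, restore $v$, so that the $\gamma_i\ge1/\Lambda$ have their original values. Both $p_v$ and $p_v\bar M_v$ solve the heat equation $\partial_vf=\frac1{2k}\sum_{i,j}\gamma_i\partial_{ij}^2f$. Differentiating $\int p_v\|\bar M_v\|_F^2$ and integrating by parts gives
$$-\frac d{dv}\mathbb E\|\bar M_v\|_F^2=\frac1k\sum_{i,j}\gamma_i\,\mathbb E\|\partial_{ij}\bar M_v\|_F^2\ge\frac{\mathbb E\|\partial\bar M_v\|^2}{\Lambda k}.$$
Since $\mathbb E\|\bar M_v\|_F^2\le\mathbb E\|M_*\|_F^2\le Ck$, we obtain $\int_{1/2}^1\mathbb E\|\partial\bar M_v\|^2dv\le Ck^2$. Integrating (B.2) proves (B.1). $\square$

**Lemma 2 (Approximate factorization).** *Let $F,T$ be locally Lipschitz $(r+m)\times(r+m)$ matrix functions of $U$ whose values and derivatives grow at most polynomially. Put $L=FT^\top$. Then*
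$$\mathbb E\langle\mathcal D_tF,\mathcal D_tT\rangle=\mathbb E\langle F,N_tT\rangle+\operatorname{err}_t(F,T),\tag{B.3}$$
*where*
$$|\operatorname{err}_t(F,T)|\le\frac C{k^2}\,\mathbb E\Big[\|\partial F\|\|\partial T\|+\|\partial\bar M\|\|\partial L\|+\|L\|\|\partial\bar M\|^2\Big].\tag{B.4}$$

*Proof.* By mollification we may assume that $F$ and $T$ are smooth. Lemma 3(a) justifies all integrations by parts. We expand the left side of (B.3) according to the number of divergences.

*No divergence.* These terms sum to $\mathbb E\langle F,\operatorname{diag}(I+tG,I)\,T\rangle$.

*One divergence.* For scalar functions $f,h$,
$$\mathbb E[f\,\delta_{\alpha\beta}h+h\,\delta_{\alpha\beta}f]=\mathbb E\,\partial_{\alpha\beta}(fh)=k\,\mathbb E[\xi_{\alpha\beta}fh].$$
So these terms give exactly the off-diagonal blocks $-\xi$ and $-\xi^\top$ of $N_t$.

*Two divergences.* It remains to evaluate $k^{-2}\sum_\beta D_\beta\,\mathbb E\langle\delta_\beta F,\delta_\beta T\rangle$. Let $L_{[\beta]}$ be the principal block of $L$ on the indices $\alpha\sim\beta$. Let $J_\beta=(-\partial_{\alpha\beta}\partial_{\alpha'\beta}\log p)_{\alpha,\alpha'\sim\beta}$. The commutator of $\partial_{\alpha'\beta}$ and $\delta_{\alpha\beta}$ is multiplication by $(J_\beta)_{\alpha\alpha'}$. Two integrations by parts give Bochner's identity
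$$\mathbb E\langle\delta_\beta F,\delta_\beta T\rangle=\mathbb E\langle J_\beta,L_{[\beta]}\rangle+e_\beta(F,T),\tag{B.5}$$
where
$$e_\beta(F,T)=\mathbb E\sum_\nu\sum_{\alpha,\alpha'\sim\beta}\partial_{\alpha'\beta}F_{\alpha\nu}\;\partial_{\alpha\beta}T_{\alpha'\nu}.$$

We eliminate $J_\beta$ by using this identity a second time. Let $H_\beta=\gamma_\beta I+\bar K$ for an input $\beta$, and $H_\beta=\Gamma+\bar S$ for an output $\beta$. The off-diagonal blocks of $\mathcal D_0\bar M=I$, together with $U=\bar B+\Gamma\xi$, give
$$\delta_\beta H_\beta=k\,(U_{\beta\nu})_{\nu\sim\beta}.$$
Put $T^\beta=L_{[\beta]}^\top H_\beta^{-1}$. Integration by parts gives
$$\mathbb E\langle\delta_\beta H_\beta,\delta_\beta T^\beta\rangle=k\,\mathbb E\operatorname{Tr}T^\beta=k\,\mathbb E\langle H_\beta^{-1},L_{[\beta]}\rangle.$$
Since $H_\beta(T^\beta)^\top=L_{[\beta]}$, identity (B.5) for the pair $(H_\beta,T^\beta)$ has the same $J_\beta$ term as for $(F,T)$. Subtracting the two identities,
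$$\mathbb E\langle\delta_\beta F,\delta_\beta T\rangle=k\,\mathbb E\langle H_\beta^{-1},L_{[\beta]}\rangle+e_\beta(F,T)-e_\beta(H_\beta,T^\beta).$$
Multiply by $D_\beta/k^2$ and sum over $\beta$. The $m$ outputs contribute $Q_1$ to the upper diagonal block. The inputs contribute $\frac1k\sum_i(1+tg_i)^{-1}(\gamma_iI+\bar K)^{-1}$ to the lower one. This proves (B.3).

*The error.* In the sum over $\beta,\alpha,\alpha',\nu$, each derivative of each entry of $F$ occurs exactly once, and likewise for $T$. Hence $\sum_\beta|e_\beta(F,T)|\le\mathbb E\|\partial F\|\|\partial T\|$.

Since $\|H_\beta^{-1}\|\le\|G\|$, we have $\|\partial_{ij}T^\beta\|_F\le C(\|\partial_{ij}L\|_F+\|L\|\|\partial_{ij}\bar M\|_F)$. Also $\|\partial_{ij}H_\beta\|_F\le\|\partial_{ij}\bar M\|_F$. The derivative $\partial_{ij}$ occurs only for $\beta=i$ and $\beta=j$. Cauchy–Schwarz therefore bounds $\sum_\beta|e_\beta(H_\beta,T^\beta)|$ by a constant times the expectation of the last two terms in (B.4). $\square$

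## C Proof of Theorem 3 and Corollary 1

*Proof of Theorem 3.* We compare $\hat M$ with the posterior mean at a slightly lower noise level.

**Step 1: choosing the noise level.** Take $b=7\Lambda$ in Lemma 1, so that $\mathcal T\subset[0,9\Lambda]$ has bounded size. Let $\tau=1/(2\sqrt k)$. By (B.1), some deterministic $v\in[1-\tau,1]$ satisfies
$$\mathbb E\Big[\|\nabla\mathcal F_v(\bar M_v)\|_F^2+\sum_{t\in\mathcal T}\operatorname{Tr}N_{t,v}(\bar M_v)_-^3\Big]\le C\sqrt k .$$

Couple the two models by $U=U_v+\sqrt{(1-v)/k}\;\Gamma^{1/2}Z'$, where $Z'$ is an independent standard Gaussian matrix. With $\xi_v=G(U_v-\bar B_v)/v$, we have
$$G(U-\bar B_v)=v\,\xi_v+\sqrt{(1-v)/k}\;G^{1/2}Z'.$$
The diagonal blocks of $N_t(\bar M_v)$ and $N_{t,v}(\bar M_v)$ differ by at most $C\tau$ in operator norm. So for $t\in\mathcal T\cup\{0\}$,
$$\|N_t(\bar M_v)-N_{t,v}(\bar M_v)\|\le C\tau(1+\|\xi_v\|)+C\sqrt{\tau/k}\,\|Z'\|.$$
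The second and third moments of the right side are $O(\tau)$. By the triangle inequality and Weyl's inequality,
$$\mathbb E\,\Delta(\bar M_v)\le C(\sqrt k+k\tau)\le C\sqrt k,\tag{C.1}$$
where $\Delta$ is computed with the original criterion and data.

**Step 2: the three estimators.** Work on the event $\{\bar M_v\in\mathcal M\}$ and write $\Delta=\Delta(\bar M_v)$. Lemma 1 gives, for all $M\in\mathcal M$,
$$\langle\nabla\mathcal F(M),M-\bar M_v\rangle\ge\mu\|M-\bar M_v\|_F^2-C\Delta.\tag{C.2}$$

For estimator 1, the left side is nonpositive at $M=\hat M$. Hence $\|\hat M-\bar M_v\|_F^2\le C\Delta$.

For estimator 2, note from (3.2) that $\nabla\mathcal F$ is $\ell$-Lipschitz on $\mathcal M$ for some $\ell\ge\mu$ depending only on $\Lambda$. Thus $\|\nabla\mathcal F(M)\|_F^2\le2\ell^2\|M-\bar M_v\|_F^2+2\Delta$. Take $\eta=\mu/(2\ell^2)$. The projection is non-expansive, so (C.2) shows that one step $M\to M^+$ satisfies
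$$\|M^+-\bar M_v\|_F^2\le(1-\eta\mu)\|M-\bar M_v\|_F^2+C\Delta .$$
The initial squared distance is at most $Ck$. After $C\log(2k)$ steps, it is at most $C(1+\Delta)$.

For estimator 3, we first bound its norm using $N_0(\hat M)\hat M=I$. The lower right block reads $(I+Q_2)\hat K=I+\xi^\top\hat B$. For every vector $y$,
$$y^\top\xi^\top\hat By=\langle G(U-\hat B)y,\hat By\rangle\le\tfrac14|G^{1/2}Uy|^2.$$
Since $Q_2\hat K\succeq0$, this gives $\|\hat K\|\le1+\frac14\|G^{1/2}U\|^2$. The inequality $\Theta\succeq0$ from the proof of Lemma 1(a), applied with $M'=\hat M$, gives $\xi\xi^\top\preceq I+Q_1$. The block inverse formula
$$\hat S=(I+Q_1)^{-1}+(I+Q_1)^{-1}\xi\hat K\xi^\top(I+Q_1)^{-1}$$
then gives $\|\hat S\|\le1+\|\hat K\|$. Therefore $\|\hat M\|\le C(1+\|G^{1/2}U\|^2)$.

By (E.1), this last quantity has bounded moments and is at most a constant with probability $1-Ce^{-ck}$. On that event, Lemma 1(a) with a larger constant $b$ gives $\|\hat M-\bar M_v\|_F^2\le C\Delta$.

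**Step 3: conclusion.** By Lemma 3(c), the excluded events have probability at most $Ce^{-ck}$. Since $\mathbb E\|\hat M-\bar M_v\|_F^4\le Ck^2$, they contribute at most $C$. So (C.1) gives $\mathbb E\|\hat M-\bar M_v\|_F^2\le C\sqrt k$.

Under our coupling, $\bar M=\mathbb E[\bar M_v\mid Y]$, and $\hat M$ is a function of $Y$. Hence
$$\mathbb E\|\hat M-\bar M\|_F^2+\mathbb E\|\bar M-\bar M_v\|_F^2=\mathbb E\|\hat M-\bar M_v\|_F^2\le C\sqrt k.\tag{C.3}$$
The risk bound follows from (2.1). $\square$

*Proof of Corollary 1.* Combine (C.1), (C.3), the Lipschitz bound for $\nabla\mathcal F$ on $\mathcal M$, and Lemma 3. This shows that $R=\nabla\mathcal F(\bar M)$ satisfies
$$\mathbb E\|R\|_F^2\le C\sqrt k.\tag{C.4}$$
Let $\xi=G(U-\bar B)$. Since $\mathbb E\langle GU,\bar B\rangle=\mathbb E\langle GU,B_*\rangle=\mathbb E\|B_*\|_G^2$, we have the exact identity
$$\mathbb E\langle\xi,\bar B\rangle=\mathbb E\|B_*-\bar B\|_G^2.\tag{C.5}$$

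By (3.2), the upper left block of $R\bar M$ has trace $\operatorname{Tr}\bar S-r+\frac mk\operatorname{df}(\bar S)-\langle\xi,\bar B\rangle$. Its expectation is $O(k^{3/4})$ by (C.4) and Cauchy–Schwarz. As $\mathbb E\operatorname{Tr}\bar S=r$, it follows that
$$\mathbb E\|B_*-\bar B\|_G^2=\tfrac mk\,\mathbb E\operatorname{df}(\bar S)+O(k^{3/4}).$$
The gradient of $\operatorname{df}$ lies between $0$ and $G$. So by (C.3), replacing $\bar S$ with $\hat S$ costs another $O(k^{3/4})$. Multiplying by $k\sigma^2/(nm)$ completes the proof. $\square$

## D Proofs for Section 4

By (2.1) and Assumption 3, for Propositions 1 and 2 it suffices to prove $\mathbb E\|\hat B-\bar B\|_G^2\ge ck$.

### D.1 Proof of Proposition 1

The entries of $B_*$ are uncorrelated and have variance $1/k$. So the entrywise $L^2$ projection of $\bar B$ onto linear functions of $Y$ is $B_0=(I+G)^{-1}GU$. It suffices to treat $\hat B=B_0$.

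Let $U_0$ consist of the $r_0\ge k/\Lambda$ rows of $U$ with $g_i\ge1/\Lambda$. With $i,i'$ ranging over these rows, define
$$\phi_{ij}=\sum_{i'\ne i}\sum_{j'\ne j}U_{ij'}U_{i'j'}U_{i'j}.$$
Expanding in the Gaussian weights gives $\mathbb E[(B_*)_{ij}\phi_{ij}]=\mathbb E[U_{ij}\phi_{ij}]=(r_0-1)(m-1)/k^3$. Therefore
$$\sum_{i,j}\mathbb E[(\bar B-B_0)_{ij}\phi_{ij}]=\sum_{i,j}\frac{(r_0-1)(m-1)}{(1+g_i)k^3}\ge ck .$$
Inclusion–exclusion gives $|\phi_{ij}-(U_0U_0^\top U_0)_{ij}|\le2\|U_0\|^2|U_{ij}|$. So $\|\phi\|_F\le3\|U_0\|^2\|U_0\|_F$, and $\mathbb E\|\phi\|_F^2\le Ck$ by (E.1). Cauchy–Schwarz now gives $\mathbb E\|\bar B-B_0\|_G^2\ge ck$. $\square$

### D.2 Proof of Proposition 2

Revealing $W_*$ can only reduce the Bayes error, and the model is Gaussian given $W_*$. Hence
$$\mathbb E\|B_*-\bar B\|_G^2\ge\frac mk\,\mathbb E\operatorname{df}(S_*)\ge\frac mk\,\mathbb E\frac{\operatorname{Tr}(GS_*)}{1+\Lambda\|S_*\|}\ge ck.\tag{D.1}$$
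The last step uses $\mathbb E\operatorname{Tr}(GS_*)=\operatorname{Tr}G\ge k/\Lambda^2$ and (E.1).

The hypothesis says that $\|\hat B-U/2\|_G=\|U/2\|_G$. By the triangle inequality,
$$\langle G(U-\bar B),\bar B\rangle=\|U/2\|_G^2-\|\bar B-U/2\|_G^2\le\|\hat B-\bar B\|_G\|U\|_G .$$
The left side has mean at least $ck$ by (C.5) and (D.1), while $\mathbb E\|U\|_G^2\le Ck$. Cauchy–Schwarz completes the proof. $\square$

### D.3 Proof of Proposition 3

Let $\mathcal F^\dagger$ be the truncated criterion. Its gradient is (3.2) with one $Q_j$ deleted. So $(M^\dagger)^{-1}$ is positive definite with diagonal blocks of norm at most $1+\Lambda^2$. This gives $M^\dagger\succeq(2+2\Lambda^2)^{-1}I$.

The gradient $\nabla\mathcal F^\dagger$ is $C$-Lipschitz on $\{M\succeq(33\Lambda^3)^{-1}I\}$. On the event $\{\bar M\in\mathcal M\}$, it follows that
$$C\|M^\dagger-\bar M\|_F\ge\|\nabla\mathcal F^\dagger(\bar M)\|_F\ge\|Q_j(\bar M)\|_F-\|\nabla\mathcal F(\bar M)\|_F .$$
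On this event, Assumption 3 gives $\|Q_j(\bar M)\|_F\ge c\sqrt k$ for $j=1,2$. The claim follows from (C.4) and Lemma 3(c). $\square$

## E Auxiliary lemma

We use the following bound (Davidson and Szarek, 2001, Theorem II.13). For an $a\times b$ standard Gaussian matrix with $a\ge b$ and any $s>0$, each of the inequalities
$$s_{\max}\le\sqrt a+\sqrt b+s,\qquad s_{\min}\ge\sqrt a-\sqrt b-s\tag{E.1}$$
for its extreme singular values fails with probability at most $e^{-s^2/2}$.

**Lemma 3.** *Under Assumption 1, consider the model with noise variance $v\sigma^2$ for $v\in[1/2,1]$, in the notation of Appendix B.*

*(a) The functions $\bar M$, $\bar M^{-1}$ and $\xi$ of $U$ are smooth. They and all their derivatives grow at most polynomially.*

*(b) We have $\|\bar M^{-1}\|\le C\omega$, and $\mathbb E(\omega-10\Lambda)_+^q\le C_qe^{-ck}$ for every $q\ge1$.*

*(c) We have $\Pr(\bar M\notin\mathcal M)\le Ce^{-ck}$.*

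*(d) We have $\mathbb E\|\partial\bar M\|^4\le Ck^8$.*

*Proof.* Let $\Phi$ be the negative log posterior density of $V$, and let $h=(w,a)$ be the first column of $V$. By exchangeability, $\bar M=\mathbb E[hh^\top\mid U]$. Integration by parts gives
$$\mathbb E[h\,\nabla_h\Phi^\top\mid U]=I,\qquad\mathbb E[\nabla_h\Phi\,\nabla_h\Phi^\top\mid U]=\mathbb E[\nabla_h^2\Phi\mid U].$$
Hence $\bar M^{-1}\preceq\mathbb E[\nabla_h^2\Phi\mid U]$, which is the Cramér–Rao bound. In a unit direction $(x,y)$, this Hessian equals $1+k^{-1}\|xa^\top+wy^\top\|_G^2-2x^\top\Xi y$. Therefore
$$\|\bar M^{-1}\|\le1+\|G\|\operatorname{Tr}\bar M/k+\|\xi\|\le1+4\Lambda^2\|\bar M\|+\|\xi\|.\tag{E.2}$$

(a) The factor $\exp(-\frac k2\|U-B_*\|_G^2)$ is at most one. By Jensen's inequality, its prior mean is at least $\exp(-C'(1+\|U\|_F^2))$, where $C'$ may depend on the dimensions. So $\log\mathbb E[e^{\|V\|_F^2/4}\mid U]$ grows at most quadratically, and all posterior moments grow at most polynomially. Their derivatives are posterior cumulants, which grow polynomially too. The claim for $\bar M^{-1}$ follows from (E.2).

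(b) The first claim is (E.2). Since $\Xi=k^{-1/2}G^{1/2}Z$, (E.1) gives
$$\mathbb E(\|M_*\|-6\Lambda)_+^q+\mathbb E(\|\Xi\|-3\Lambda)_+^q\le C_qe^{-ck}.$$
By Jensen's inequality, the same bounds hold for $\bar M$ and $\xi$.

(c) By these bounds and Markov's inequality, $\|\bar M\|\le7\Lambda$ and $\|\xi\|\le4\Lambda$ with probability $1-Ce^{-ck}$. On this event, (E.2) gives $\|\bar M^{-1}\|\le33\Lambda^3$.

If $k\ge5m$, then $(1-5^{-1/2})^2>0.3$ and (E.1) give $\mathbb E(0.3-\lambda_{\min}(K_*))_+\le e^{-ck}$. The smallest eigenvalue is concave, so the same holds for $\bar K$. Thus $\bar K\succeq I/4$ with probability $1-Ce^{-ck}$.

(d) We have $\partial_{ij}\bar M=kg_i\operatorname{Cov}((B_*)_{ij},M_*\mid U)$. Hence
$$\|\partial\bar M\|\le k\|G\|\,\mathbb E[\|M_*\|_F^2\mid U]\le Ck^2\,\mathbb E[\|M_*\|^2\mid U].$$
The claim follows because $\|M_*\|$ has bounded moments. $\square$
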